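# A short proof of local superlinear convergence of stabilized SQP and its variational extension under the second-order condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández and Solodov proved that stabilized sequential quadratic programming (sSQP), and its extension to variational problems, converges superlinearly when started near a Karush-Kuhn-Tucker pair that satisfies the usual second-order condition. No constraint qualification is needed; the stabilization parameter is of the order of the distance to the solution set, and the steps are restricted to a sufficiently large multiple of that distance. We give a short proof of this theorem in full, including the error bound on which it rests and the quadratic rate for Lipschitz-continuous derivatives. Beyond calculus, the proof uses only Brouwer's fixed point theorem and Hoffman's bound for linear systems. Once the multiplier is eliminated, the subproblem asks for a zero of a vector field that points outward on a small primal sphere. One comparison of multipliers then bounds the dual step.

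**Keywords** Stabilized sequential quadratic programming · Karush-Kuhn-Tucker system · variational problem · superlinear convergence · error bound

**Mathematics Subject Classification** 90C30 · 90C33 · 65K05

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ and $g:\mathbb R^n\to\mathbb R^m$. Put $D=\{x\mid g(x)\le 0\}$, and let $\mathcal T(x;D)$ be the tangent cone to $D$ at $x$. Our subject is the variational problem

$$\text{find } x\in D \text{ such that } \langle F(x),d\rangle\ge 0\quad \forall\, d\in\mathcal T(x;D), \tag{1}$$

where, near the solution under consideration,

$$F \text{ is of class } C^1 \text{ and } g \text{ is of class } C^2. \tag{2}$$

With $\Psi(x,\mu)=F(x)+g'(x)^\top\mu$, the Karush-Kuhn-Tucker (KKT) system of (1) reads

$$\Psi(x,\mu)=0,\qquad 0\le\mu\perp g(x)\le 0. \tag{3}$$

The case $F=f'$ corresponds to minimizing $f$ over $D$. In general, $F'$ need not be symmetric.

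For optimization, the local theory of sequential quadratic programming assumes that the Lagrange multiplier is unique [1]. To handle nonunique multipliers, Wright [14] proposed a stabilized method (sSQP). At the current point $w=(x,\mu)$, with a parameter $\sigma(w)>0$, it computes a stationary point of

$$\begin{array}{ll}\min\limits_{(y,\lambda)} & \langle f'(x),y-x\rangle+\frac12\langle\Psi'_x(w)(y-x),y-x\rangle+\frac{\sigma(w)}2\|\lambda\|^2\\ \text{s.t.} & g(x)+g'(x)(y-x)-\sigma(w)(\lambda-\mu)\le0.\end{array}$$

The stationarity conditions can be written as

$$\begin{aligned}&0=F(x)+\Psi'_x(w)(y-x)+g'(x)^\top\lambda,\\ &0\le\lambda\perp\big[g(x)+g'(x)(y-x)-\sigma(w)(\lambda-\mu)\big]\le0.\end{aligned} \tag{4}$$

For general $F$, system (4) is the subproblem of the stabilized Newton-type method of Fernández and Solodov [3].

Fix a solution $\bar w=(\bar x,\bar\mu)$ of (3), and let $\mathcal I=\{i\mid g_i(\bar x)=0\}$. The second-order condition (SOC) at $\bar w$ is

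$$\langle\Psi'_x(\bar w)u,u\rangle>0\quad\forall\,u\in\mathcal C\setminus\{0\}, \tag{5}$$

where

$$\mathcal C=\{u\in\mathbb R^n\mid\langle F(\bar x),u\rangle=0,\ \langle g_i'(\bar x),u\rangle\le0\ \ \forall\, i\in\mathcal I\}$$

is the critical cone. For $F=f'$, this is the usual second-order sufficient condition.

Wright's analysis used the Mangasarian-Fromovitz constraint qualification and strict complementarity. Hager [6] removed both, at the price of a stronger form of (5); see also Fischer [5]. Fernández and Solodov [3, Theorem 5] then showed that (5) alone gives local superlinear convergence. This is the theorem that we reprove.

The proof in [3] has three parts.

- *Solvability of (4).* An auxiliary complementarity problem is built from the strongly and weakly active constraints. It is solved by means of a uniform copositivity estimate on a moving cone, the nonsingularity of a block matrix, and an existence theorem from [2]. Its solutions are bounded by a limiting argument involving a QR-factorization, and are then extended to solutions of (4).
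- *An error bound for (3).* Following Hager and Gowda [7], this is derived from primal isolation for affine constraints, Robinson's theorem on polyhedral multifunctions [13], Hoffman's bound [9], and a result of [5] relating stability to error bounds.
- *Convergence.* This comes from the abstract framework of [5].

Later work has extended the result. For equality constraints, Izmailov and Solodov [10] replaced (5) by noncriticality of the multiplier; a textbook account is in [11, Chapter 7]. Hang and Sarabi [8] treat piecewise linear-quadratic composite optimization. They also pass through a perturbed second-order condition, an auxiliary system and Fischer's framework, and they quote the error bound. Wu, Wang and Hu [16, Proposition 2.1] bound the step under a primal error bound, but take solvability under (5) from [3].

Our proof works with (4) itself. The second line of (4) determines $\lambda$ as a function of $y$, so the first line becomes an equation in $y$ alone. We show that its right-hand side points outward on the sphere $\|y-\bar x\|=\sigma(w)$. Brouwer's theorem then gives both a solution and the bound on the primal step. The dual step is bounded by testing complementarity against a single vector supplied by Hoffman's bound. The error bound and the convergence are also proved directly. We need no auxiliary problem, no distinction between strongly and weakly active constraints, no matrix factorization, and none of the results of [2,5,13].

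Several ingredients are borrowed. Eliminating $\lambda$ is the augmented Lagrangian view of sSQP, pointed out in [6] and exploited in [8]. The outward-pointing property is a variational counterpart of the quadratic growth of augmented Lagrangians used in [4]. The error bound is known [3,5,7,10,15], and proving such a bound by a normalized limit in $x$ and Hoffman's bound in $\mu$ is a standard pattern. The final summation of steps is the argument behind [5, Theorem 1]. Our contribution is the short route to the theorem, chiefly Section 3.

Section 2 specifies the iteration and states the two classical tools. Section 3 solves the subproblems and bounds the step. Section 4 proves the error bound, and Section 5 states and proves the convergence theorem.

Norms are Euclidean, $B$ is the closed unit ball, and $\min$, $\max$ and inequalities between vectors act componentwise. We abbreviate

$$A=g'(\bar x),\qquad H=\Psi'_x(\bar w).$$

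The solution set of (3) is $\Sigma$. The set of multipliers at $\bar x$ is $\mathcal M=\{\mu\mid(\bar x,\mu)\in\Sigma\}$, and

$$\delta(w)=\operatorname{dist}\big(w,\{\bar x\}\times\mathcal M\big).$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $w\to\bar w$. In arguments by contradiction we omit the index of the sequence.

## 2 The iterative scheme and two classical tools

As in [3], the stabilization parameter is required to satisfy

$$\beta_1\delta(w)\le\sigma(w)\le\beta_2\delta(w)\quad\text{for all } w \text{ near } \bar w, \tag{6}$$

with constants $\beta_2\ge\beta_1>0$. We show in Section 4 that, under SOC (5), one admissible choice is the natural residual

$$\rho(x,\mu)=\big\|\big(\Psi(x,\mu),\ \min\{-g(x),\mu\}\big)\big\|. \tag{7}$$

Subproblem (4) may have remote solutions. To exclude them, following [3,5], fix $c\ge1$ and put

$$Z_c(w)=\{w^+=(y,\lambda)\mid w^+\text{ solves (4)},\ \|w^+-w\|\le c\operatorname{dist}(w,\Sigma)\}.$$

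The method is

$$w^{k+1}\in Z_c(w^k),\qquad k=0,1,\dots \tag{8}$$

If $w\in\Sigma$, then $Z_c(w)=\{w\}$.

The first tool is a familiar form of Brouwer's theorem, which says that a continuous map of $B$ into itself has a fixed point (see [12, Section 6.3]).

**Theorem 1** *If $\Phi:B\to\mathbb R^n$ is continuous and $\langle\Phi(u),u\rangle>0$ whenever $\|u\|=1$, then $\Phi$ has a zero in $B$.*

Indeed, otherwise $-\Phi/\|\Phi\|$ would have a fixed point $u$, and this would be a unit vector with $\langle\Phi(u),u\rangle<0$.

The second tool is Hoffman's bound [9].

**Theorem 2** *For any matrices $E$ and $G$ with $m$ columns there is $\kappa>0$ with the following property. For all $b$ and $d$ such that $S=\{\xi\mid E\xi=b,\ G\xi\le d\}$ is nonempty,*

$$\operatorname{dist}(\xi,S)\le\kappa\big(\|E\xi-b\|+\|\max\{0,G\xi-d\}\|\big)\quad\forall\,\xi\in\mathbb R^m.$$

We apply it to the slices $P(\lambda)$ of the cone $P$, where

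$$P=\{\xi\in\mathbb R^m_+\mid\xi_i=0\ \ \forall\, i\notin\mathcal I\},\qquad P(\lambda)=\{\xi\in P\mid A^\top\xi=A^\top\lambda\}.$$

For $\lambda\in P$ the slice contains $\lambda$, and so

$$\operatorname{dist}(\xi,P(\lambda))\le\kappa\|A^\top(\xi-\lambda)\|\quad\forall\,\xi,\lambda\in P. \tag{9}$$

Note that $A^\top\bar\mu=-F(\bar x)$ and $\mathcal M=P(\bar\mu)$.

We shall also use twice the following consequence of the continuity of $\Psi'_x$:

$$\Psi(x,\xi)=\Psi(\bar x,\xi)+H(x-\bar x)+o(\|x-\bar x\|)\quad\text{as }(x,\xi)\to\bar w. \tag{10}$$

## 3 Solvability of subproblems

In this section (2) and (6) are in force, and $w=(x,\mu)$ is close to $\bar w$, with $\delta(w)>0$. Write $\sigma=\sigma(w)>0$, and let $\nu$ be the projection of $\mu$ onto $\mathcal M$. By (6),

$$x-\bar x=O(\sigma),\qquad\mu-\nu=O(\sigma),\qquad\sigma\to0,\qquad\nu\to\bar\mu. \tag{11}$$

For $u\in B\subset\mathbb R^n$, define

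$$y=\bar x+\sigma u,\qquad p=\mu+\frac{g(x)+g'(x)(y-x)}{\sigma},\qquad\lambda=\max\{0,p\},\qquad v=\lambda-\nu.$$

The bracket in (4) equals $\sigma(p-\lambda)=\sigma\min\{0,p\}$, so the second line of (4) holds for every $u$. Hence $(y,\lambda)$ solves (4) whenever $u$ is a zero of the continuous map

$$\Phi_w(u)=F(x)+\Psi'_x(w)(y-x)+g'(x)^\top\lambda.$$

We first rewrite both lines of (4) in terms of $A$ and $H$, using the scaled slack

$$s=p-\lambda-g(\bar x)/\sigma.$$

**Lemma 1** *For all $w$ close enough to $\bar w$ and all $u\in B$, we have $\lambda\in P$ and*

$$s_i\le0\quad\forall\, i\in\mathcal I,\qquad\langle s,\lambda-\xi\rangle=-\langle s,\xi\rangle\ge0\quad\forall\,\xi\in P. \tag{12}$$

*Moreover, uniformly in $u\in B$, we have $v=O(1)$ and*

$$s=Au-v+O(\sigma), \tag{13}$$

$$\Phi_w(u)=\sigma Hu+A^\top v+O(\sigma\|v\|)+o(\sigma). \tag{14}$$

*Proof* Taylor's formula and (11) give $g(x)+g'(x)(y-x)=g(\bar x)+\sigma Au+O(\sigma^2)$. Therefore

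$$p=\nu+g(\bar x)/\sigma+Au+O(\sigma),$$

which is (13). For $i\notin\mathcal I$ this also shows that $p_i\to-\infty$ uniformly in $u$, so $\lambda\in P$. For $i\in\mathcal I$ we have $s_i=\min\{0,p_i\}$, so $s_i\le0$ and $s_i\lambda_i=0$. This proves (12).

Taking $\xi=\nu$ in (12) and using (13), we get $\|v\|^2\le\langle Au+O(\sigma),v\rangle$. Hence $v=O(1)$.

Finally, write

$$\Phi_w(u)=\Psi(x,\nu)+\Psi'_x(w)(y-x)+g'(x)^\top v.$$

Since $\Psi(\bar x,\nu)=0$, the first term is $H(x-\bar x)+o(\sigma)$ by (10). The second is $H(y-x)+o(\sigma)$, and the third is $A^\top v+O(\sigma\|v\|)$. Adding them gives (14). □

The second-order condition now makes $\Phi_w$ point outward.

**Proposition 1** *Assume (2), SOC (5) and (6). For all $w$ close enough to $\bar w$ with $\delta(w)>0$, we have $\langle\Phi_w(u),u\rangle>0$ whenever $\|u\|=1$.*

*Proof* Multiply (14) by $u$, and substitute $Au=v+s+O(\sigma)$ from (13). Since $\langle s,v\rangle=|\langle s,\nu\rangle|$ by (12), we obtain

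$$\langle\Phi_w(u),u\rangle=\|v\|^2+|\langle s,\nu\rangle|+\sigma\big(\langle Hu,u\rangle+O(\|v\|)+o(1)\big). \tag{15}$$

If the assertion fails, then (15) is nonpositive along a sequence with $w\to\bar w$ and $u\to\bar u$, where $\|\bar u\|=1$. The last term of (15) tends to zero, because $v=O(1)$. The first two terms are nonnegative, so

$$v\to0,\qquad\langle s,\nu\rangle\to0.$$

By (13), $s\to A\bar u$. Thus $(A\bar u)_i\le0$ for $i\in\mathcal I$ by (12), and

$$\langle F(\bar x),\bar u\rangle=-\langle A\bar u,\bar\mu\rangle=-\lim\,\langle s,\nu\rangle=0.$$

Hence $\bar u\in\mathcal C$. The factor multiplying $\sigma$ in (15) is nonpositive along the sequence, and it tends to $\langle H\bar u,\bar u\rangle$. This contradicts (5). □

At a zero of $\Phi_w$, relation (14) controls $A^\top v$, but $A^\top$ may have a kernel. We therefore compare $\lambda$ with a point of its own slice $P(\lambda)$. This makes the term $Au$ in (13) drop out.

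**Theorem 3** *Assume (2), SOC (5) and (6). There is $c_0\ge1$ such that, for every $w$ close enough to $\bar w$, subproblem (4) has a solution $w^+$ with $\|w^+-w\|\le c_0\delta(w)$.*

*Proof* If $\delta(w)=0$, take $w^+=w$. Otherwise, Proposition 1 and Theorem 1 give $u\in B$ with $\Phi_w(u)=0$. The corresponding point $w^+=(y,\lambda)$ solves (4), and $y-x=\bar x-x+\sigma u=O(\sigma)$.

Since $v=O(1)$, relation (14) gives $A^\top(\lambda-\nu)=O(\sigma)$. By (9), there is $\xi\in P(\lambda)$ with $\xi-\nu=O(\sigma)$. The vector $h=\lambda-\xi$ satisfies $A^\top h=0$ and $v=h+O(\sigma)$. By (12) and (13),

$$0\le\langle s,h\rangle=\langle Au-h+O(\sigma),h\rangle=-\|h\|^2+O(\sigma\|h\|).$$

Thus $h=O(\sigma)$, and $\lambda-\mu=h+(\xi-\nu)+(\nu-\mu)=O(\sigma)$. Since $\sigma\le\beta_2\delta(w)$, the assertion follows. □

## 4 An error bound for KKT systems

We now show that the residual (7) measures the distance to the solution set. This section is independent of Section 3.

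**Theorem 4** *Assume (2) and SOC (5). Then $\sigma=\rho$ satisfies (6), and $\operatorname{dist}(w,\Sigma)=\delta(w)$ for all $w$ close enough to $\bar w$.*

*Proof* Write $\rho=\rho(w)$. The residual is Lipschitz-continuous near $\bar w$ and vanishes on $\{\bar x\}\times\mathcal M$, so $\rho=O(\delta(w))$.

For the reverse estimate, put $r=\min\{-g(x),\mu\}$ and $\lambda=\mu-r\ge0$. For $w$ near $\bar w$ and $i\notin\mathcal I$ we have $r_i=\mu_i$, so $\lambda\in P$. Also $g_i(x)\le-r_i$ for every $i$, with equality if $\lambda_i>0$. Since $\|r\|\le\rho$, it follows that $\lambda\to\bar\mu$ and

$$\Psi(x,\lambda)=O(\rho),\qquad g_i(x)\le\rho\ \ \forall\, i,\qquad|g_i(x)|\le\rho\ \text{ if }\lambda_i>0. \tag{16}$$

We have $\mathcal M=P(\bar\mu)$ and $A^\top(\lambda-\bar\mu)=\Psi(\bar x,\lambda)$. Hence (9) and (16) give

$$\operatorname{dist}(\mu,\mathcal M)\le\rho+\kappa\|\Psi(\bar x,\lambda)\|=O(\rho+\|x-\bar x\|).$$

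It remains to prove that $\|x-\bar x\|=O(\rho)$.

If this fails, there is a sequence $w\to\bar w$ along which

$$t=\|x-\bar x\|>0,\qquad\rho=o(t),\qquad(x-\bar x)/t\to u,\qquad\|u\|=1.$$

For $i\in\mathcal I$ we have $g_i(x)/t\to(Au)_i$. By (16), $(Au)_i\le0$, and if $(Au)_i<0$ then eventually $\lambda_i=0$. As $\lambda\in P$, it follows that eventually $\langle\lambda,Au\rangle=0$. Passing to the limit gives $\langle F(\bar x),u\rangle=-\langle\bar\mu,Au\rangle=0$. Thus $u\in\mathcal C$, and eventually $\langle\Psi(\bar x,\lambda),u\rangle=0$. Now (10) and (16) yield

$$\langle Hu,u\rangle=\lim\frac{\langle\Psi(x,\lambda),u\rangle}{t}=0,$$

contrary to (5). This proves that $\delta(w)=O(\rho)$.

In particular, $\Sigma$ and $\{\bar x\}\times\mathcal M$ coincide near $\bar w$. Both sets contain $\bar w$, so the distance from $w$ to either one is determined by its points within $2\|w-\bar w\|$ of $\bar w$. The two distances therefore agree for $w$ close to $\bar w$. □

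The argument uses only that $\langle Hu,u\rangle\ne0$ on $\mathcal C\setminus\{0\}$, which is the second-order hypothesis of [3, Theorem 4].

## 5 Convergence results

We can now prove [3, Theorem 5].

**Theorem 5** *Let $\bar w=(\bar x,\bar\mu)$ solve (3) and satisfy SOC (5), and let (2) hold near $\bar x$. Let $\sigma$ be the natural residual (7), or any other function satisfying (6).*

*Then there is $c_0\ge1$ such that, for every $c\ge c_0$, the following holds for all $w^0$ in some neighborhood of $\bar w$. However the iterates in (8) are chosen, the sets $Z_c(w^k)$ are nonempty, and $\{w^k\}$ converges Q-superlinearly to a point $(\bar x,\mu^*)$ with $\mu^*\in\mathcal M$. If $F'$ and $g''$ are Lipschitz-continuous near $\bar x$, the convergence is Q-quadratic.*

*Proof* By Theorem 4, (6) holds for either choice of $\sigma$, and $\operatorname{dist}(\cdot,\Sigma)=\delta$ near $\bar w$. Take $c_0$ from Theorem 3 and fix $c\ge c_0$. Then $Z_c(w)\neq\emptyset$ for all $w$ near $\bar w$.

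We first estimate the effect of one step. Let $\omega$ be the modulus of continuity of $\Psi'$ on a small closed ball around $\bar w$, so that $\omega(t)\to0$ as $t\to0$. Take any $w^+=(y,\lambda)\in Z_c(w)$, and write $\delta=\delta(w)$. Then $\|w^+-w\|\le c\delta\le c\|w-\bar w\|$, so $w^+$ is close to $\bar w$ when $w$ is.

The first line of (4) says that $\Psi(w)+\Psi'(w)(w^+-w)=0$. Hence

$$\|\Psi(w^+)\|\le c\delta\,\omega(c\delta).$$

The second line says that $\min\{-z,\lambda\}=0$, where $z$ is the bracket in (4). Hence

$$\|\min\{-g(y),\lambda\}\|\le\|g(y)-z\|\le O(\|y-x\|^2)+\sigma(w)\|\lambda-\mu\|=O(\delta^2).$$

These two estimates bound $\rho(w^+)$. Applying Theorem 4 at $w^+$, we find $K,\varepsilon>0$ such that, for all $w\in\bar w+\varepsilon B$, the set $Z_c(w)$ is nonempty and each of its points satisfies

$$\|w^+-w\|\le c\delta,\qquad\delta(w^+)\le K\big(\omega(c\delta)+\delta\big)\delta\le\delta/2. \tag{17}$$

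Now let $\|w^0-\bar w\|\le\varepsilon/(1+2c)$, and put $\delta_k=\delta(w^k)$. If $w^0,\dots,w^k$ lie in $\bar w+\varepsilon B$, then $w^{k+1}$ exists, and by (17),

$$\|w^{k+1}-\bar w\|\le\|w^0-\bar w\|+c\sum_{j=0}^k2^{-j}\delta_0\le(1+2c)\|w^0-\bar w\|\le\varepsilon.$$

By induction, the whole sequence is defined and stays in this ball. Its steps are summable, so it has a limit $w^*$. Since $\delta_k\to0$ and $\mathcal M$ is closed, $w^*\in\{\bar x\}\times\mathcal M$. Summing the steps from index $k$ onward gives

$$\delta_k\le\|w^k-w^*\|\le2c\delta_k.$$

Together with (17), this yields

$$\|w^{k+1}-w^*\|\le2cK\big(\omega(c\delta_k)+\delta_k\big)\|w^k-w^*\|,$$

which is Q-superlinear convergence. If $F'$ and $g''$ are Lipschitz-continuous near $\bar x$, then $\omega(t)\le Lt$ for some $L$. The last estimate and $\delta_k\le\|w^k-w^*\|$ then give the Q-quadratic rate. □

The condition $\mu^0\ge0$ of [3] was not needed. The restriction $c\ge c_0$ is implicit in [3], where it comes from the constant in the step estimate [3, Theorem 3]. The following example shows that it cannot be dropped.

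*Example 1* Let $n=m=1$, $F\equiv0$, $g(x)=x^2$ and $\sigma=\rho$. Then $\Sigma=\{0\}\times\mathbb R_+$, and SOC (5) holds at $\bar w=(0,b)$ for every $b>0$. At $w=(x,b)$ with $x\ne0$, we have $\delta(w)=|x|$ and $\rho=|x|\sqrt{4b^2+x^2}$.

If $c|x|<b$, every point of $Z_c(w)$ has $\lambda>0$, so (4) becomes

$$b(y-x)+x\lambda=0,\qquad x^2+2x(y-x)=\rho\,(\lambda-b).$$

These equations give $\lambda-b=-x^2/(\rho+2x^2/b)$, and hence $|\lambda-b|/\delta(w)\to1/(2b)$ as $x\to0$. Thus, if $c<1/(2b)$, the set $Z_c(w)$ is empty for all small $x\neq0$. The threshold $c_0$ must therefore depend on the problem and on $\bar w$.
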